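# Adapting to Online Distribution Shifts with the Fewest Instances: The Optimal Size of a Black-Box Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box online learner can be protected against distribution shift by running copies of it that were started at different times. Baby et al. (2025a) proved that $2\log_2T$ copies suffice for one of them to have seen a quarter of the data from the current distribution and no other data. We determine how many copies are necessary and sufficient when the quarter is replaced by a fraction $\rho$.

For $\rho=1/q$ with $q\ge2$ an integer, we find the exact minimum at every horizon $T$. It is about $0.831\log_2T$ for a quarter and $1.440\log_2T$ for a half. For every $\rho\in(0,1)$, the least average number of copies is $\log_\mu T+O(1)$, where $\mu=(1+\mu)^{1-\rho}$. The same leading term is optimal for a hard memory limit if each round may fail with vanishing probability. We also turn any such pool into an instantaneous regret guarantee without storing past data, removing the linearly growing hold-out set of the earlier method.

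## 1 Introduction

Deployed classifiers often learn from a stream whose distribution changes without notice. Consider a fraud detector that receives a batch of labelled transactions every day. When fraudsters change their methods, the detector should forget what came before the change and use everything that came after it. The date of the change is unknown, so a natural remedy is to train several copies of the detector, started on different days, and to predict with the best one. Framework 1 gives the protocol.

> **Framework 1: Batched online classification.** In each round $t=1,\dots,T$:
> 1. Nature draws $n$ labelled examples i.i.d. from $\mathcal D_t$.
> 2. The learner sees the covariates and predicts with a classifier $h_t$.
> 3. The learner sees the labels and chooses $h_{t+1}$.

Each copy, or *instance*, of a deep network costs a full training run, so the size of the pool matters. The AWE algorithm of Baby et al. (2025a) uses a pool whose size they bound by $2\log_2T$. Their Theorem 1 states that some instance has been trained only on the current distribution and has seen at least a quarter of its data. We call this fraction the *coverage*. Their Theorem 2 bounds the error of selecting from the pool, by a procedure that retains all past hold-out data.

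This leaves two questions. How small can a pool with a given coverage be? Is the stored data needed? Our contributions are as follows.

- For coverage $1/q$ we find the exact minimum pool size at every horizon. A single schedule attains it at all horizons simultaneously (Theorem 1). At $T=1024$, coverage $1/4$ takes exactly 8 instances and coverage $1/2$ takes exactly 13. The earlier guarantee was $1/4$ with 20.
- For every coverage $\rho\in(0,1)$ we find the optimal average pool size up to an additive constant (Theorem 2). We also find the optimal memory for high-probability coverage up to a factor $1+o(1)$ (Theorem 3).
- We give a selection rule that stores no data and allows any number of classes and arbitrary drift (Theorem 4). Up to a validation error, it meets the base learner's error bound for any prescribed fraction, below one, of the current data (Corollary 5).

**Notes on key technical novelties.**

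**a) Lower bounds across time.** Looking at one round shows that about $\log_{1/\rho}T$ instances are needed. This is not tight, because a pool that is ideal now cannot age into one that is ideal later. For the peak size we examine the last moment at which the oldest instance was replaced. For the average size we show that the total lifetime of the instances dominates, up to $O(T)$, the cost of a prefix code with two unequal letter costs.

**b) Non-dyadic schedules.** Our optimal schedules split time unevenly. In the schedule for coverage $1/q$, every retirement coincides with a new start, and a telescoping identity gives the pool size exactly.

**c) Validation on future data.** AWE tests current models on old data. We test slightly old models on new data, which requires only counters.

## 2 Related Work

Pools of restarted learners are standard in adaptive regret minimization (Hazan and Seshadhri, 2009; György et al., 2012; Daniely et al., 2015). There an interval may be covered by several instances in succession. Baby et al. (2025a), the closest work to ours, ask for a single well-trained instance in every round. They show that the intervals of Daniely et al. do not provide one.

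The same spacing requirement arises in data streams. Exponential histograms (Datar et al., 2002) and pyramidal time frames (Aggarwal et al., 2003) give coverage $1-\epsilon$ with $O(\epsilon^{-1}\log T)$ retained time points. Thus the order of growth, and the possibility of coverage near one, are known. Moreno et al. (2024a,b) study essentially this requirement under the names *recency-proportional* and *tilted* curation. Their constructions are dyadic, and their upper and lower bounds do not meet. Sharp constants are known for online checkpointing with evenly spaced points (Bringmann et al., 2013; Bar-On et al., 2018), which is a different objective. We know of no earlier sharp result for coverage. The entropy inequality that we use for unequal letter costs is classical (Shannon, 1948; Varn, 1971).

Adaptive windows for assessing and selecting models under drift are studied by Mazzetto and Upfal (2023), Han et al. (2024) and Baby et al. (2025b). These methods evaluate models on stored samples. Our rule combines known tools: test-then-train evaluation (Dawid, 1984), counters at geometric scales as in Bifet and Gavaldà (2007), and intersection of confidence intervals (Goldenshluger and Nemirovski, 1997). Its contribution is the memory and time bound; the validation rate is the familiar one.

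## 3 Problem Setting

Write $[T]=\{1,\dots,T\}$ and $[u,v]=\{u,\dots,v\}$. The distributions $\mathcal D_t$ are fixed and unknown, and all examples are independent. For a hypothesis class $\mathcal H$, accuracy and instantaneous regret are
$$\mathrm{Acc}_t(h)=\Pr_{(x,y)\sim\mathcal D_t}[h(x)=y],\qquad \mathrm{Err}(t)=\sup_{h\in\mathcal H}\mathrm{Acc}_t(h)-\mathrm{Acc}_t(h_t).$$
An *online learner* (OL) reads examples one at a time and can report a classifier at any moment. A mini-batch method reports its latest iterate.

A *schedule* assigns a retirement round $d(s)\in\{s,s+1,\dots\}\cup\{\infty\}$ to each $s\ge1$. Instance $s$ is a fresh copy of the OL trained on rounds $s,\dots,d(s)-1$. It is never started if $d(s)=s$. The pool in round $t$ is
$$S_t=\{s\le t: d(s)>t\}.$$
Its members are the instances available for predicting in round $t+1$. The *peak size* through $T$ is $\max_{t\le T}|S_t|$, which measures memory. The *average size* is $\frac1T\sum_{t\le T}|S_t|$, which measures training time.

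Round $t$ is *$\rho$-covered* if for every $t_0\in[t]$ there is an $s\in S_t$ with
$$s\ge t_0\quad\text{and}\quad t-s+1\ge\rho\,(t-t_0+1).\tag{1}$$
So if the distribution last changed at $t_0$, instance $s$ has seen no stale data and at least a fraction $\rho$ of the current data. A schedule has *coverage $\rho$ through $T$* if all rounds in $[T]$ are $\rho$-covered. Theorem 1 of Baby et al. (2025a) is the case $\rho=1/4$.

Throughout, $\beta=\rho/(1-\rho)$, and $\mu=\mu(\rho)>1$ is the unique solution of
$$\mu^{-\beta}+\mu^{-\beta-1}=1,\qquad\text{equivalently}\qquad \mu=(1+\mu)^{1-\rho}.$$
It is continuous and decreasing in $\rho$. We put $\xi=\mu^{-\beta-1}$, so $\xi<1/2$.

## 4 Algorithm

The meta-algorithm has two independent parts: a schedule, and a rule for selecting from the pool.

> **Algorithm 1.** Inputs: an OL, a schedule $d$, $\eta\in(0,1/2]$ and $\delta\in(0,1)$. In each round $t$:
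> 1. Predict with $h_t$ and receive the labels.
> 2. Discard the instances with $d(s)=t$, along with their snapshots. Start instance $t$ if $d(t)>t$.
> 3. Process the examples one at a time. For each $s\in S_t$, test its snapshots on the example, train $s$ on it, and take a snapshot if one is due. Then discard the example.
> 4. Let $h_{t+1}$ maximize the score (3) among the candidates $f_s$, $s\in S_t$. If the pool is empty, choose arbitrarily.

### 4.1 Restart Schedules

**The recursive schedule**, for $\rho=1/q$ with $q\ge2$ an integer. Define
$$a_{-1}=a_0=1,\qquad a_k=a_{k-1}+(q-1)a_{k-2},\qquad V_{-1}=0,\qquad V_k=a_0+\dots+a_k.$$
Induction gives, for $k\ge1$,
$$a_k=1+(q-1)(V_{k-2}+1),\qquad V_k=V_{k-1}+(q-1)V_{k-2}+q.\tag{2}$$
Define words over the positive integers by taking $w_{-1}$ and $w_0$ empty and setting
$$w_k=w_{k-1}\,(\ell_k\,w_{k-2})^{q-1},\qquad \ell_k=a_{k-2}+V_{k-2}.$$
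The exponent denotes repetition. The word $w_k$ has length $a_k-1$ and extends $w_{k-1}$. The lifetime $d(s)-s$ is the $s$-th letter of the limiting word. For $q=2$ the lifetimes are $1,2,5,1,9,1,2,16,\dots$, and the first pools are
$$\{1\},\ \{2\},\ \{2,3\},\ \{3,4\},\ \{3,5\},\ \{3,5,6\},\ \{3,5,7\},\ \{5,7,8\}.$$

**The splitting schedule**, for any $\rho$. A segment $(x,y)$ with integer endpoints and length $L=y-x\ge2$ is split at the point $s$ given by
$$s=y-\max\{1,\lfloor\xi L\rfloor\},\qquad\text{with}\qquad d(s)=y+\lceil\beta L\rceil.$$
The older part $(x,s)$ and the newer part $(s,y)$ are split recursively. The newer part has length at most $L/2$.

As $L$ increases from 2, the length of the older part takes every positive integer value. Let $M_0=1$, and let $M_{i+1}$ be the least length whose older part has length $M_i$. Then $M_i<M_{i+1}\le2M_i$. The splittings of the segments $(0,M_i)$ extend one another and define $d(s)$ for all $s$.

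Neither schedule needs to know $T$.

### 4.2 Validation Without Stored Data

Let $N_0=0$ and $N_{i+1}=\lfloor N_i/(1-\eta)\rfloor+1$. Whenever an instance has read $N_i$ examples for some $i$, we freeze a snapshot of its classifier. Only its last two snapshots are kept. The older one is its *candidate* $f_s$.

A snapshot $f$ is tested on every example that arrives after it was frozen. For each $j\ge0$, cut these examples into consecutive blocks of size $2^j$. Let $\widehat A_j(f)$ be the accuracy of $f$ on the last complete block, if there is one. This takes two counters for each $j$. At the end of round $t$, set
$$\Lambda_t=\ln\frac{2|S_t|\log_2(2nt)}{\delta},\qquad \epsilon_j=\sqrt{\Lambda_t/2^{j+1}},$$
$$\mathrm{score}(f)=\max_j\ \min\Big\{\widehat A_j(f)-\epsilon_j,\ \min_{i<j}\big(\widehat A_i(f)+\epsilon_i\big)\Big\}.\tag{3}$$
The maximum is over the levels with a complete block, and an empty minimum is $+\infty$. A long block can certify high accuracy only to the extent that the shorter blocks agree with it.

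## 5 Theory

All proofs are in Appendix B. We begin with the exact pool size.

**Theorem 1.** *Let $q\ge2$ be an integer and let $\kappa_q(T)=\min\{k:V_k>T\}$.*

1. *The recursive schedule is $1/q$-covered in every round $t$, and $|S_t|=\kappa_q(t)$.*
2. *Every schedule with coverage $1/q$ through $T$ has peak size at least $\kappa_q(T)$.*

*Moreover, $\kappa_q(T)=\log_\lambda T+O_q(1)$, where $\lambda=(1+\sqrt{4q-3})/2$.*

The next two theorems apply to every coverage level.

**Theorem 2.** *Let $\rho\in(0,1)$ and $T\ge1$. The splitting schedule is $\rho$-covered in every round, and its average size through $T$ is at most $\log_\mu T+C+2$. Every schedule with coverage $\rho$ through $T$ has average size at least $\log_\mu T-\gamma$. Here*
$$C=1+\frac1{\xi(1-\xi)\ln\mu},\qquad\gamma=1+\beta+\log_\mu\big(e(1+\beta)\big).$$

Let $K(T,\rho,\delta)$ be the least $k$ for which there is a random schedule with two properties: its peak size through $T$ never exceeds $k$, and each round $t\le T$ is $\rho$-covered with probability at least $1-\delta$.

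**Theorem 3.** *Fix $\rho\in(0,1)$.*

1. *For every $\epsilon>0$ there is an $\alpha>0$ such that $K(T,\rho,T^{-\alpha})\le(1+\epsilon)\log_\mu T$ for all large $T$.*
2. *If $\delta_T\to0$, then $K(T,\rho,\delta_T)\ge(1-o(1))\log_\mu T$.*

**Table 1.** Pool sizes as multiples of $\log_2T$. Baby et al. (2025a) prove coverage $1/4$ with the value 2.

| $\rho$ | One-round lower bound | Dyadic peak (Lemma 9) | Optimal peak (Thm. 1) | Optimal average and randomized peak (Thms. 2, 3) |
|---|---|---|---|---|
| 1/4 | 0.500 | 1 | **0.831** | **0.717** |
| 1/3 | 0.631 | 1 | **1** | **0.907** |
| 1/2 | 1 | 2 | **1.440** | **1.440** |
| 2/3 | 1.710 | 3 | open | **2.465** |
| 3/4 | 2.409 | 4 | open | **3.475** |

In particular, allowing rare failures strictly lowers the memory needed at $\rho=1/4$, while at $\rho=1/2$ it leaves the leading term unchanged.

We now turn to prediction. Measure the drift over the last $r$ rounds by
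$$\Delta_t(r)=\max_{t-r<\tau\le t}\mathrm{TV}(\mathcal D_\tau,\mathcal D_{t+1}).$$

**Theorem 4.** *Run Algorithm 1 with a schedule independent of the data. In round $t$ it holds at most $3|S_t|$ models and $O(|S_t|\log(2nt))$ counters, and it keeps no past examples. Each example costs $|S_t|$ training steps and at most $2|S_t|$ validation passes.*

*For each $t$, with probability at least $1-\delta$, the following holds for all $s\in S_t$ and all $r\in[t-s+1]$:*
$$\mathrm{Acc}_{t+1}(h_{t+1})\ge\mathrm{Acc}_{t+1}(f_s)-2\Delta_t(r)-4\sqrt{\frac{\Lambda_t}{\eta nr}}.$$

**Corollary 5.** *Suppose that $\mathcal D_{t-r+1}=\dots=\mathcal D_{t+1}=\mathcal D$ and that round $t$ is $\rho$-covered. Let $\varphi:\mathbb R\to[0,1]$ be nonincreasing. Suppose that for each integer $N\ge0$, the OL trained on $N$ i.i.d. examples from $\mathcal D$ has excess error at most $\varphi(N)$ relative to $\mathcal H$, with probability at least $1-\delta$. Then, with probability at least $1-2\delta$,*
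$$\mathrm{Err}(t+1)\le\varphi\big((1-2\eta)\rho nr-1\big)+4\sqrt{\frac{\Lambda_t}{\eta\rho nr}}.$$

The algorithm knows neither $r$ nor $\varphi$. For a pool of logarithmic size, $\Lambda_t=O(\log\log(nT)+\log(1/\delta))$. Appendix C compares this bound with that of AWE.

**Remark 6 (coverage is necessary).** Suppose that (1) fails for $t_0$ in round $t$, and put $r=t-t_0+1$. Let all labels be 0 before round $t_0$ and 1 from then on. Let the OL predict 1 if it has read at least $\rho nr$ examples and no label 0, and predict 0 otherwise. This OL is perfect after $\rho nr$ current examples. Yet every instance in $S_t$, and each of its snapshots, has accuracy zero.

**Remark 7 (data-dependent pools).** The lower bounds of Theorems 1 and 2 also hold, in the worst case, for randomized rules that inspect the data, if they must provide (1) almost surely at the true last change point. Consider the stream that repeats a single example. For every $t_0$, it has positive probability under some sequence of distributions whose last change is at $t_0$. So on this stream the rule almost surely produces a schedule with coverage $\rho$.

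## 6 Conclusion and Future Work

We determined the training cost and the high-probability memory cost of every coverage level, and the exact worst-case memory for coverage $1/q$. We also showed that selecting from the pool needs no stored data. The worst-case memory at other coverage levels remains open. Its leading coefficient, in units of $\log_2T$, lies between $1/\log_2\mu$ and $\lceil\beta+1/2\rceil$. Limitations are discussed in Appendix A.

## A Limitations and Further Discussion

The lower bounds concern pools of instances that start fresh and train on consecutive rounds. They do not apply to methods that replay stored data or merge the states of a particular learner. The saving in pool size over dyadic schedules is a constant factor, and the lower bounds show that no larger saving is possible in this model.

Algorithm 1 replaces the stored data with two frozen models per instance. Its comparators are these snapshots, which lag slightly behind the live instances. The paper contains no experiments.

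## B Omitted Technical Details

### B.1 Coverage in terms of intervals

For a nonempty interval $I=[u,v]$ of start times, put $d(I)=\max_{s\in I}d(s)$. Note that $d(I)\ge v$. Call $I$ *protected* if $d(I)\ge v+\beta|I|$.

**Lemma 8.** *Round $t$ fails to be $\rho$-covered if and only if $d(I)\le t<v+\beta|I|$ for some interval $I=[u,v]$. Hence a schedule has coverage $\rho$ through $T$ if and only if every $I$ with $d(I)\le T$ is protected.*

*Proof.* The second inequality in (1) is equivalent to $t-s+1\ge\beta(s-t_0)$.

Suppose that such an $I$ exists. Then $u\le t$, and every $s\in S_t$ with $s\ge u$ satisfies $s>v$. Therefore
$$t-s+1\le t-v<\beta|I|\le\beta(s-u),$$
so (1) fails for $t_0=u$.

Conversely, suppose that (1) fails for $t_0$. Let $s$ be the least element of $S_t\cup\{t+1\}$ with $s\ge t_0$. Then $0\le t-s+1<\beta(s-t_0)$, including when $s=t+1$. The interval $I=[t_0,s-1]$ is nonempty and has the required property. ∎

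We will use the following observation. If $d$ has coverage $\rho$ through $T$ and $b\le T$, then the *shifted schedule* $s\mapsto d(s+b)-b$ has coverage $\rho$ through $T-b$. Indeed, for $t_0>b$, condition (1) involves only instances $s>b$.

The next lemma records the standard dyadic construction in our notation.

**Lemma 9.** *Let $D\ge\beta+1/2$ be an integer. For $s$ an odd multiple of $2^j$, put $d(s)=s+D2^{j+1}-1$. Then every interval is protected, and $|S_t|\le D\log_2(2t)$.*

*Proof.* Take $s\in I$ with the largest $j$. Then $I$ lies strictly between $s-2^j$ and $s+2^j$, so
$$v+\beta|I|\le s+2^j-1+\beta2^{j+1}\le d(s).$$
Each $j\le\log_2t$ contributes at most $D$ instances to $S_t$. ∎

### B.2 Proof of Theorem 1

Put $c=q-1=1/\beta$. For $k\ge1$, let $p_i=a_{k-1}+ia_{k-2}$ for $0\le i\le c$, so that $p_c=a_k$. In $w_k$, the positions $p_0,\dots,p_{c-1}$ carry the letter $\ell_k$. Hence $d(p_i)=p_{i+1}+V_{k-2}$ for $i<c$.

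**Coverage.** We show by induction on $k$ that every $I=[u,v]\subseteq[a_k-1]$ is protected. There is nothing to prove for $k\le0$.

If $I$ contains none of $p_0,\dots,p_{c-1}$, it lies inside a copy of $w_{k-1}$ or $w_{k-2}$. Protection is invariant under translation, so the induction hypothesis applies. Otherwise, let $p_i$ be the last of these points in $I$. Then $v\le p_{i+1}-1$, and (2) gives
$$\beta|I|\le(a_k-1)/c=V_{k-2}+1.$$
Thus $v+\beta|I|\le d(p_i)$. By Lemma 8, every round is covered.

**Pool size.** For $k\ge-1$, define the polynomials
$$P_k(z)=1+\sum_{s=1}^{a_k-1}\big(z^s-z^{d(s)}\big),\qquad J_k(z)=\sum_{j=-1}^kz^{V_j},$$
and put $J_{-2}=0$. We claim that
$$P_k=J_k-z^{a_k}J_{k-1}.\tag{4}$$
For $k=-1$ and $k=0$, both sides equal 1. For $k\ge1$, the definition of $w_k$ gives
$$P_k=P_{k-1}+\sum_{i=0}^{c-1}z^{p_i}\big(P_{k-2}-z^{\ell_k}\big).$$
By the induction hypothesis,
$$P_{k-2}-z^{\ell_k}=J_{k-2}-z^{a_{k-2}}\big(J_{k-3}+z^{V_{k-2}}\big)=(1-z^{a_{k-2}})J_{k-2}.$$
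The sum over $i$ therefore telescopes to $(z^{a_{k-1}}-z^{a_k})J_{k-2}$. Adding $P_{k-1}=J_{k-1}-z^{a_{k-1}}J_{k-2}$ yields
$$P_k=J_{k-1}-z^{a_k}J_{k-2}.$$
This equals the right side of (4), because $V_k=a_k+V_{k-1}$.

Given $t$, choose $k$ with $a_k>t$ and sum the coefficients of $z^0,\dots,z^t$ in (4). The left side gives $1+|S_t|$. The right side gives $1+\#\{j\ge0:V_j\le t\}=1+\kappa_q(t)$.

**Lower bound.** We prove by induction on $k\ge0$ that coverage $1/q$ through $T\ge0$ with peak size at most $k$ implies $T<V_k$. This is trivial for $T=0$. For $T\ge1$, the pool $S_T$ is nonempty, so $k\ge1$.

Let $b=\min S_T$. Instance $b$ is present in rounds $b,\dots,T$. The schedule shifted by $b$ therefore has peak size at most $k-1$ through $T-b$, which gives $T-b<V_{k-1}$.

It remains to show that $b\le a_k$, and we may assume that $b\ge2$. Put $\tau=d([1,b-1])$. By the choice of $b$ we have $\tau\le T$, so Lemma 8 gives
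$$\tau\ge b-1+(b-1)/c.\tag{5}$$
We claim that $\tau-b\le V_{k-2}$. This is clear if $\tau\le b$. If $\tau>b$, then instance $b$ and an older instance are both present throughout rounds $b,\dots,\tau-1$. So $k\ge2$, and the shifted schedule has peak size at most $k-2$ through $\tau-1-b$. The induction hypothesis gives $\tau-1-b<V_{k-2}$, which proves the claim.

Together with (5) and (2), the claim yields $b\le1+c(V_{k-2}+1)=a_k$. Hence $T<V_{k-1}+a_k=V_k$.

Finally, $\lambda^2=\lambda+c$. The recurrence for $a_k$ has positive coefficients and positive initial values, so $a_k$ and $V_k$ are both $\Theta_q(\lambda^k)$. ∎

### B.3 Proof of Theorem 2

Let $\Phi(L)=L\log_\mu L$, with $\Phi(0)=0$, and let $\mathrm{kl}$ denote binary relative entropy in nats. Recall that $\xi=\mu^{-\beta-1}$ and $1-\xi=\mu^{-\beta}$. For $L=L_1+L_2$ with $L_1,L_2\ge1$, expanding $\mathrm{kl}$ gives
$$\beta L+L_2=\Phi(L)-\Phi(L_1)-\Phi(L_2)+\frac{L\,\mathrm{kl}(L_2/L,\xi)}{\ln\mu}.\tag{6}$$
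We also use the standard bounds $0\le\mathrm{kl}(p,\xi)\le(p-\xi)^2/(\xi(1-\xi))$.

**Coverage.** Given $I$, take the smallest segment $(x,y)$ of the construction with $I$ in its interior. By minimality, its split point $s$ belongs to $I$. Since $d(s)\ge y+\beta(y-x)$, the interval $I$ is protected.

**Upper bound.** Consider a segment of length $L$ whose newer part has length $L_2$. Its split point has lifetime $L_2+\lceil\beta L\rceil$, and $|L_2-\xi L|\le1$. By (6), this lifetime is at most $\Phi(L)-\Phi(L_1)-\Phi(L_2)+C$. Summing over the recursion gives
$$\sum_{x<s<y}\big(d(s)-s\big)\le\Phi(L)+C(L-1).\tag{7}$$

Choose $i$ with $M_{i-1}\le T<M_i$, so that $M_i\le2T$. Each $s\le T$ is the split point of some segment $(x,y)$ inside $(0,M_i)$. There are two cases.

- *Segments with $y\le T$.* The maximal such segments are disjoint and have total length at most $T$. By (7), the instances inside them contribute at most $\Phi(T)+CT$ to $\sum_{t\le T}|S_t|$.
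- *Segments with $s\le T<y$.* These form a chain, in which each lies in the newer part of the previous one. So the lengths $y-s$ start at no more than $M_i/2$ and at least halve at each step. Instance $s$ contributes $T+1-s\le y-s$. The total is at most $M_i\le2T$.

Adding the two contributions proves the upper bound.

**Lower bound.** We prove $\sum_{t\le T}|S_t|\ge\Phi(T)-\gamma T$ by induction on $T$. The case $T=0$ is trivial. For $s\le T$, replace $d(s)$ by $\min\{d(s),T+1\}$. This changes no pool through $T$, and now
$$\sum_{t\le T}|S_t|=\sum_{s\le T}\big(d(s)-s\big).$$
Put $M=\lceil(1-\rho)T\rceil\in[T]$. Every $I\subseteq[M-1]$ satisfies $v+\beta|I|\le(1+\beta)(M-1)\le T$. So $I$ is protected: directly if $d(I)>T$, and by Lemma 8 otherwise.

We claim that for $0\le x<y\le M$ and $L=y-x$,
$$\sum_{x<s<y}\big(d(s)-s\big)\ge\Phi(L)-(1+\beta)(L-1).\tag{8}$$
For $L=1$ both sides vanish. For $L\ge2$, let $s$ maximize $d$ on $[x+1,y-1]$, and put $L_1=s-x$ and $L_2=y-s$. Protection and (6) give
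$$d(s)-s\ge L_2-1+\beta(L-1)\ge\Phi(L)-\Phi(L_1)-\Phi(L_2)-(1+\beta).$$
Adding (8) for $(x,s)$ and $(s,y)$ proves the claim by induction on $L$.

Apply (8) to $(0,M)$, and apply the induction hypothesis to the schedule shifted by $M$. This gives
$$\sum_{t\le T}|S_t|\ge\Phi(M)-(1+\beta)M+\Phi(T-M)-\gamma(T-M).$$
We have $T/M\le1+\beta$ and $(T-M)\ln\frac{T}{T-M}\le M$, where the left side is read as zero if $M=T$. Hence
$$\Phi(T)-\Phi(M)-\Phi(T-M)\le M\log_\mu\big(e(1+\beta)\big).$$
The last two displays give the bound $\Phi(T)-\gamma T$. ∎

### B.4 Proof of Theorem 3

**Part 1.** We repeat one split segment at all scales and shift time at random. The pool size is then bounded by a sum of independent terms.

*Construction.* Fix an integer $B\ge2$ and split the segment $(0,B)$ as in Section 4.1. Let $\mathrm{life}(i)$ be the resulting lifetime of $i\in[B-1]$, and let $A=\max_i\mathrm{life}(i)$. Put $H=\lceil\log_B(T+1)\rceil$ and draw $\theta$ uniformly from $[0,B^H-1]$.

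At most one $s\in[T]$ has $B^H\mid s+\theta$. This instance is never retired. For every other $s\in[T]$, write $s+\theta=B^jy$ with $B\nmid y$. Give $s$ the *level* $j$ and the lifetime $B^j\,\mathrm{life}(y\bmod B)$.

*Coverage before capping.* Let $I\subseteq[T]$ avoid the permanent instance, and let $j$ be its largest level. Then $I+\theta$ lies strictly between two consecutive multiples $X$ and $X+B^{j+1}$ of $B^{j+1}$. Its level-$j$ points are $X+iB^j$, where $i$ ranges over a nonempty interval $I'\subseteq[B-1]$.

Take the smallest segment $(x,y)$ with $I'$ in its interior. Its split point $i$ belongs to $I'$, and $I+\theta$ lies strictly between $X+xB^j$ and $X+yB^j$. The instance $s=X+iB^j-\theta\in I$ satisfies
$$d(s)+\theta\ge X+yB^j+\beta(y-x)B^j.$$
So $I$ is protected. Intervals containing the permanent instance are also protected. Thus all rounds in $[T]$ are covered.

*Concentration.* For an integer $z$, let $g(z)$ count the integers $y$ with $B\nmid y$ and $y\le z<y+\mathrm{life}(y\bmod B)$. The function $g$ has period $B$ and takes values in $[0,A]$. Its mean over a period is $B^{-1}\sum_i\mathrm{life}(i)$, which is at most $\log_\mu B+C$ by (7).

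The number of instances of level at least $j$ in round $t$ is at most
$$G_j(t)=\sum_{i=j}^{H-1}g\big(\lfloor(t+\theta)/B^i\rfloor\big).$$
For every integer $t$, the base-$B$ digits of $(t+\theta)\bmod B^H$ are independent and uniform. Put $K_0=H(\log_\mu B+C+1)$. Hoeffding's inequality gives
$$\Pr[G_0(t)>K_0]\le e^{-2H/A^2}.$$

*Capping.* In each round $t$ with $G_j(t)>K_0$, permanently retire all level-$j$ instances before training, including one that is due to start. If $j$ is the lowest level left in the pool, then $G_j(t)\le K_0$. So the pool always has at most $K_0+1$ members.

Suppose that capping changes $S_t$. Then an instance $s$ of the uncapped pool, of some level $j$, was retired in a round $t'\in[s,t]$. Since its lifetime is at most $AB^j$,
$$\lfloor(t'+\theta)/B^j\rfloor=\lfloor(t+\theta)/B^j\rfloor-i\quad\text{for some }i\in[0,A-1].$$
Consequently $K_0<G_j(t')=G_j(t-iB^j)\le G_0(t-iB^j)$.

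By a union bound over $i$ and $j$, round $t$ is uncovered with probability at most $HAe^{-2H/A^2}$. For large $T$ this is at most $T^{-\alpha}$, with $\alpha=1/(A^2\ln B)$. Finally,
$$\frac{K_0+1}{\log_\mu T}\longrightarrow1+\frac{C+1}{\log_\mu B},$$
and the limit is below $1+\epsilon$ when $B$ is large enough.

**Part 2.** We repair the uncovered rounds at small total cost and then apply Theorem 2.

Let $k=K(T,\rho,\delta_T)$. Some realization $d$ of the random schedule has peak size at most $k$ and at most $\delta_TT$ uncovered rounds in $[T]$. Fix $\sigma\in(0,\beta)$ and put
$$\beta'=\beta-\sigma,\qquad\rho'=\frac{\beta'}{1+\beta'},\qquad T'=\lfloor T/(1+\sigma)\rfloor.$$
Call $I=[u,v]$ *deficient* if $d(I)\le T'$ and $d(I)<v+\beta'|I|$. For such an $I$ we have $|I|\le T'$. So every round $t$ with $d(I)\le t<d(I)+\sigma|I|$ lies in $[T]$, and it is uncovered by Lemma 8. Thus $d(I)$ belongs to a maximal run $Z_I\subseteq[T]$ of uncovered rounds with $|Z_I|\ge\sigma|I|$.

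Let $d^*$ be the dyadic schedule of Lemma 9 with $D=\lceil\beta+1/2\rceil$. For each deficient $I$, choose $s\in I$ with $d^*(s)\ge v+\beta|I|$, and raise $d(s)$ to $\lceil v+\beta'|I|\rceil$ if it is smaller. By Lemma 8, the repaired schedule has coverage $\rho'$ through $T'$.

Suppose that the repair for $I$ adds $s$ to the pool of round $t$. Then $s$ belongs to the dyadic pool of round $t$. So each round in $[T]$ gains at most $D\log_2(2T)$ instances.

Moreover, both $t$ and the original $d(I)$ lie between $u$ and $v+\beta'|I|$. Hence $t$ is within distance $(1+\beta)|I|\le(1+\beta)|Z_I|/\sigma$ of $Z_I$. The maximal runs are disjoint, so at most $(1+2(1+\beta)/\sigma)\,\delta_TT$ rounds gain any instance.

Theorem 2 for $\rho'$ now gives
$$kT'+\Big(1+\frac{2(1+\beta)}\sigma\Big)\delta_TT\,D\log_2(2T)\ \ge\ T'\big(\log_{\mu(\rho')}T'-O_{\rho'}(1)\big).$$
Therefore $\liminf_{T\to\infty}k/\ln T\ge1/\ln\mu(\rho')$. Letting $\sigma\to0$ completes the proof. ∎

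### B.5 Proofs of Theorem 4 and Corollary 5

The resource bounds follow from the description of the algorithm. For the rest, condition on the schedule. The positions of all snapshots and blocks in the stream are then deterministic.

**Training and validation sizes.** Suppose that instance $s$ has read $N\ge1$ examples, with $N_{i+1}\le N<N_{i+2}$. Its candidate was trained on $N_i$ examples and tested on $N-N_i$. The definition of the sequence $(N_i)$ gives
$$N_{i+1}\ge(1-\eta)N,\qquad(1-\eta)(N_{i+1}-1)\le N_i<(1-\eta)N_{i+1}.$$
Hence
$$N_i\ge(1-2\eta)N-1,\qquad N-N_i>\eta N.\tag{9}$$
In particular, every candidate has a score.

**The good event.** A snapshot is independent of the examples on which it is tested. Condition on the snapshot $f$. By Hoeffding's inequality, $\widehat A_j(f)$ differs from its conditional mean by more than $\epsilon_j$ with probability at most $2e^{-\Lambda_t}$. There are at most $|S_t|\log_2(2nt)$ pairs of a candidate and a level. So with probability at least $1-\delta$, no such deviation occurs. We work on this event.

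**Selection.** Fix $s\in S_t$ and $r\in[t-s+1]$, and write $\Delta=\Delta_t(r)$. Let $j^*$ be the largest integer with $2^{j^*}\le\lceil\eta nr\rceil$. Then $\epsilon_{j^*}\le\sqrt{\Lambda_t/(\eta nr)}$. By (9), $f_s$ has a complete block at level $j^*$.

For any candidate $f$, the last complete block at a level $j\le j^*$ lies within the last $2^{j+1}-1$ examples. Since $\eta\le1/2$, we have $2^{j+1}-1\le2\lceil nr/2\rceil-1\le nr$. So the block comes from the last $r$ rounds, and
$$|\widehat A_j(f)-\mathrm{Acc}_{t+1}(f)|\le\epsilon_j+\Delta\qquad\text{for all available }j\le j^*.\tag{10}$$

Taking $j=j^*$ in (3) and using (10) gives
$$\mathrm{score}(f_s)\ge\mathrm{Acc}_{t+1}(f_s)-\Delta-2\epsilon_{j^*}.$$
Now let $f$ be any candidate. A term of (3) with $j\le j^*$ is at most $\widehat A_j(f)-\epsilon_j$. A term with $j>j^*$ is at most $\widehat A_{j^*}(f)+\epsilon_{j^*}$. Applying (10) in both cases gives
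$$\mathrm{score}(f)\le\mathrm{Acc}_{t+1}(f)+\Delta+2\epsilon_{j^*}.$$
Since $\mathrm{score}(h_{t+1})\ge\mathrm{score}(f_s)$, Theorem 4 follows. ∎

**Proof of Corollary 5.** Coverage provides an $s\in S_t$ whose age $r'=t-s+1$ satisfies $\rho r\le r'\le r$. By (9), $f_s$ was trained on a deterministic number of i.i.d. examples from $\mathcal D$, and this number is at least $(1-2\eta)\rho nr-1$. So with probability at least $1-\delta$, its excess error is at most $\varphi((1-2\eta)\rho nr-1)$. Apply Theorem 4 to $s$ and $r'$, note that $\Delta_t(r')=0$, and take a union bound. ∎

## C Comparison to Baby et al. (2025a)

### C.1 Coverage of their pool

Their construction is better than their theorem states. For each $s$ such that $s-1$ is an odd multiple of $2^j$, their collection $B$ contains the interval $[s,\,s+4\cdot2^j-1]$. The corresponding instance is available for prediction up to the last round of this interval. In our notation, $d(s)=s+4\cdot2^j-1$. They also keep instance 1 throughout.

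This is the schedule of Lemma 9 with $D=2$, translated by one round. Taking $\beta=3/2$ shows that their Theorem 1 holds with $3/5$ in place of $1/4$.

Conversely, by Theorem 2, an average size of $(2+o(1))\log_2T$ forces $\mu\ge\sqrt2$. Hence
$$\rho\le1-\frac{\ln\sqrt2}{\ln(1+\sqrt2)}<0.607.$$
So at their budget, the best possible coverage lies between $0.6$ and $0.607$.

### C.2 Regret and resources

Suppose that AWE holds out $m$ of the $n$ examples in each round, and that the distribution has been constant for $r$ rounds. For two classes, their Theorems 1 and 2 together give
$$\mathrm{Err}\le\varphi\big((n-m)r/4\big)+\tilde O\big(1/\sqrt{mr}\big).$$
Corollary 5 with $\eta=m/(2n)$ gives, for any number of classes and any $\rho<1$,
$$\mathrm{Err}\le\varphi\big(\rho(n-m)r-1\big)+4\sqrt{\frac{2\Lambda_t}{\rho mr}}.$$

In round $t$, AWE stores $mt$ hold-out examples and may evaluate every instance on a constant fraction of them. Its validation can therefore take on the order of $mT^2\log T$ forward passes in total. With our schedules, Algorithm 1 stores no examples and takes $O_\rho(nT\log T)$ forward passes.

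Their Theorem 2 compares with the live instances and an ensemble of them, whereas Theorem 4 compares with snapshots. Neither selection inequality implies the other. If storing the hold-out data is acceptable, their selection rule can be run unchanged on our smaller pools.
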